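\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{defn}[proposition]{Definition}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{thm}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\nx}[1]{\lceil #1\rceil}

\begin{document}
\title{Hardy Constants and the Adaptive Discretization of Optimal Stopping Problems with Linear Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:} A Markov process with running costs has to be stopped after at most $n$ observations, each of which is scheduled at the previous one. We determine the loss against continuous observation. For smooth uniformly elliptic diffusions in any dimension, with locally Lipschitz pay-off, bounded continuation region, and under growth and non-degeneracy conditions, the loss is $\exp(-(\sqrt H+o(1))\sqrt n)$. Here $H$ is the Hardy constant of the continuation region, whose boundary need not be regular. We then treat one-sided problems with smooth pay-off, bounded costs and a maximum representation, for L\'evy processes with positive mean that are neither compound Poisson nor deterministic. Without upward jumps, and for a Laplace exponent asymptotic to $\kappa\theta^\alpha$, the loss is $\exp(-(c+o(1))n^{1/\alpha})$, where $c$ is given by a non-local Hardy constant if $\alpha>1$ and is elementary if $\alpha=1$. With upward jumps and finite variance it is asymptotic to $w/n$, where $w$ is the unique positive solution of a sublinear integral equation.}

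{\small\textbf{Keywords:} Optimal Stopping; Adaptive Observations; Hardy Inequality; Diffusions; L\'evy Processes; Maximum Representation.}

{\small\textbf{Subject Classifications:} 60G40; 62L15; 60G51.}

\section{INTRODUCTION}

Stopping problems with running costs are often solved in continuous time, although the process can be inspected only finitely often. Christensen and Sohr \cite{CS} connect the two settings by discretizing along sequences of stopping times, and they give conditions for the values to converge. Their spatial discretization adapts to the path but requires permanent monitoring, while their time grid ignores the path. For an equidistant grid and a class of one-dimensional diffusion problems, the error is of the order of the mesh, see Dupuis and Wang \cite{DW}. This article asks how good the best discretization with $n$ dates is when no monitoring takes place between the dates. This observation model appears in Bayraktar and Kravitz \cite{BK}, who prove convergence without a rate in the disorder problem. For versions with a price per observation see \cite{AF,DE,BEG}.

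Our main result, Theorem \ref{main}, shows that for elliptic diffusions with a bounded, non-degenerate continuation region $D\subset\R^N$ the answer is given by the best constant in Hardy's inequality on $D$. The reason is the following. At distance $d$ from $\partial D$ one may wait for a time $d^2/(2L)$ at a risk of about $e^{-L}$. So observations are used up according to the clock $\int d(X_t)^{-2}dt$, and the Hardy constant governs the exponential moments of this clock. In particular, the exponent depends on the global shape of $D$. The second part returns to the one-sided L\'evy problems of \cite{CS}, under the regularity conditions of Assumption \ref{levy}. If there are no upward jumps and the Laplace exponent is asymptotic to a power, we find the exact stretched exponential or geometric rate (Theorems \ref{stretched} and \ref{geometric}). If there are upward jumps and the variance is finite, the loss has order $1/n$, and we find the constant (Theorem \ref{jumps}).

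Step sizes that shrink with the squared distance to a critical set are known from numerical analysis, see e.g.\ \cite{NSS}. The square root rule behind Theorem \ref{jumps} is an adaptive version of Keller's checking schedules \cite{Keller}. The link between Hardy inequalities and positive supersolutions is classical, see \cite{Ancona,MMP}.

\section{DISCRETELY OBSERVED PROBLEM}

\subsection{Notation and Prerequisites}

In this section the process $X$, the pay-off $\gamma$ and the cost rate $h$ are as in Section \ref{secdiff} or Section \ref{seclevy}, and $(\mathcal F_t)$ is the usual filtration of $X$. We write $c,C$ for positive constants that may change from line to line. Let
$$V(x):=\sup_\sigma\E_x\Big(\gamma(X_\sigma)-\int_0^\sigma h(X_s)\,ds\Big),\qquad u:=V-\gamma,$$
where $\sigma$ runs through the bounded stopping times. In both settings $V$ is continuous. Let $D$ be a connected component of $\{u>0\}$ and $\tau$ the exit time from $D$; in both settings $u(X_\tau)=0$. The exit time from another open set $U$ is $\tau_U$. By the general theory \cite[Section 2]{PS}, $Z_t:=V(X_t)-\int_0^th(X_s)ds$ is a supermartingale and $Z_{t\wedge\tau}$ is a martingale. Quasi-left-continuity gives
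\begin{equation}\label{pos}
\inf_{t\le s}u(X_t)>0\quad\text{a.s. on }\{s<\tau\}.
\end{equation}

\begin{defn}
An $n$-rule is a sequence of bounded stopping times $0=T_0\le\dots\le T_n$ such that each $T_{j+1}$ is $\mathcal F_{T_j}$-measurable. Its loss is
$$V(x)-\E_x\Big(\gamma(X_{T_n})-\int_0^{T_n}h(X_s)\,ds\Big),$$
and $r_n(x)$ is the infimum of the loss over all $n$-rules.
\end{defn}

Waiting times of length zero are allowed, so a rule may stop early. The next lemma shows that a rule needs no information beyond the observed values. Put
$$\ell(x,t):=V(x)-\E_xZ_t,\qquad k(x,t):=\gamma(x)-\E_x\Big(\gamma(X_t)-\int_0^th(X_s)\,ds\Big).$$
The function $k$ is continuous, $\ell$ is non-negative and non-decreasing in $t$, and
\begin{align}
\ell(x,t)&=u(x)-\E_xu(X_t)+k(x,t),\label{lk}\\
\bar\ell(x,t)&:=\ell(x,t)+\E_x(u(X_t);\tau\le t)=\E_x(k(X_\tau,t-\tau);\tau\le t),\quad x\in D.\label{lbar}
\end{align}

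\begin{lemma}\label{dp}
We have $r_0=u$ and
$$r_{n+1}(x)=\inf_{t\ge0}\{\ell(x,t)+\E_xr_n(X_t)\}.$$
The value $r_n$ is unchanged if $T_{j+1}-T_j$ has to be a function of $j$ and $X_{T_j}$.
\end{lemma}
\begin{proof}
Let $\tilde r_n$ solve the recursion. By the strong Markov property the loss of a rule is $\E_x(\sum_{j<n}\ell(X_{T_j},T_{j+1}-T_j)+u(X_{T_n}))$, which is at least $\tilde r_n(x)$. By \eqref{lk},
$$(u-\tilde r_{n+1})(x)=\sup_t\{\E_x(u-\tilde r_n)(X_t)-k(x,t)\}.$$
By induction $u-\tilde r_n\ge0$ is lower semicontinuous, and the expression in braces is lower semicontinuous in $(x,t)$. So rational $t$ suffice. Restricting $t$ to $0$ and the first $i$ positive rationals gives the losses of rules of the required form. These decrease to $\tilde r_n$ as $i\to\infty$, by induction and dominated convergence.
\end{proof}

\subsection{Comparison Lemmas}

In this subsection $X$ is a diffusion or a L\'evy process without upward jumps. Then $X$ visits every non-empty open subset of $D$ before $\tau$ with positive probability.

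\begin{lemma}\label{transfer}
For $x\in D$ and open $\emptyset\ne O\subset D$ there is $c>0$ with $r_n(x)\ge c\,(1\wedge\inf_Or_n)$ for all $n$.
\end{lemma}
\begin{proof}
Choose $s$ with $\Pro_x(s<\tau,X_s\in O)>0$. The loss of a rule is at least $\E_x(Z_{T_n\wedge s}-Z_{T_n}+u(X_{T_n}))$. The times $T_j\vee s$ form a rule started at time $s$. Hence on $\{T_n\ge s\}$ the conditional expectation of the integrand given $\mathcal F_s$ is at least $r_n(X_s)$. This gives $r_n(x)\ge\E_x(r_n(X_s)\wedge\inf_{t\le s}u(X_t))$, and \eqref{pos} applies.
\end{proof}

Fix $\alpha>1$. For $\vartheta>0$ we use the levels $L_m:=(\alpha\vartheta(m+m_0))^{1/\alpha}$ with a large $m_0$. By concavity
\begin{equation}\label{levels}
\vartheta L_{m+1}^{1-\alpha}\le L_{m+1}-L_m\le\vartheta L_m^{1-\alpha}\le1.
\end{equation}

\begin{lemma}\label{upper}
Let $\Phi:D\to(0,\infty)$ be measurable with $u\le C\Phi$. Assume that for all large $L$ and all $x\in D$ there is a $t$ with
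$$\bar\ell(x,t)\le e^{-L}\Phi(x),\qquad\E_x(\Phi(X_t);t<\tau)\le(1-\vartheta L^{1-\alpha})\Phi(x).$$
Then $\limsup n^{-1/\alpha}\log r_n\le-(\alpha\vartheta)^{1/\alpha}$ on $D$.
\end{lemma}
\begin{proof}
Since $r_m\le u$, Lemma \ref{dp} gives $r_{m+1}(x)\le\bar\ell(x,t)+\E_x(r_m(X_t);t<\tau)$. With $L=L_m$ and \eqref{levels}, induction yields $r_m\le(Ce^{L_0}+em)e^{-L_m}\Phi$.
\end{proof}

Let $d:D\to(0,\infty)$ be continuous and $K_t:=\int_0^td(X_s)^{-\alpha}ds$. For $\lambda>0$ we call a measurable $\phi:D\to(0,\infty)$ a \emph{$\lambda$-supersolution} if
\begin{equation}\label{super}
\E_x(e^{\lambda K_t}\phi(X_t);t<\tau)\le\phi(x)\qquad\text{for all }x\in D,\ t\ge0.
\end{equation}
Taking a power of $\phi$ lets us pass to discrete steps without any regularity of $\phi$.

\begin{lemma}\label{holder}
Let $\phi$ be a $\lambda$-supersolution, $0<p<1$ and $D'\subset D$. Write $t=s\,d(x)^\alpha$. Assume that for each $\eta>0$ the $\Pro_x$-probability that $d(X)$ exceeds $(1+\eta)d(x)$ before $t\wedge\tau$ tends to $0$ as $s\to0$, uniformly in $x\in D'$. Then for all small $s$ and all $x\in D'$,
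$$\E_x(\phi^p(X_t);t<\tau)\le(1-p^2\lambda s)\phi^p(x).$$
\end{lemma}
\begin{proof}
Let $\lambda'=p\lambda/(1-p)$. By H\"older's inequality the left-hand side is at most $\phi^p(x)\,\E_x(e^{-\lambda'K_t};t<\tau)^{1-p}$. Outside the event in the assumption, either $t\ge\tau$ or $K_t\ge s(1+\eta)^{-\alpha}$. So the last expectation is at most $1-\lambda's(1-o(1))$, uniformly on $D'$.
\end{proof}

\begin{lemma}\label{lower}
Let $U$ be open and relatively compact in $D$, let $\lambda,\beta>0$, and let $\varphi:U\to[0,1]$ be continuous and not identically zero. Assume that for all $x\in U$, all $t\ge0$ and all $L$ above a fixed level,
$$\varphi(x)\le\E_x(e^{\lambda K_t}\varphi(X_t);t<\tau_U),\qquad\ell(x,\beta d(x)^\alpha L^{1-\alpha})\ge e^{-L}.$$
Then $\liminf n^{-1/\alpha}\log r_n\ge-(\alpha\beta\lambda)^{1/\alpha}$ on $D$.
\end{lemma}
\begin{proof}
Let $p,p'>1$ be conjugate exponents and $\Phi:=\varphi^p1_U$. H\"older's inequality gives
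$$\Phi(x)\le\E_x\Phi(X_t)\cdot\E_x(e^{p'\lambda K_t};t<\tau_U)^{p/p'}.$$
On $U$ the function $d^{-\alpha}$ is uniformly continuous and bounded away from $0$ and $\infty$. So the last expectation is at most $1+p'\lambda t\,d(x)^{-\alpha}(1+o(1))$ as $t\to0$, uniformly on $U$. Hence $\E_x\Phi(X_t)\ge\exp(-p^2\lambda t\,d(x)^{-\alpha})\Phi(x)$ for small $t$.

Put $\vartheta=p^2\beta\lambda$. For large $L$, every $x\in U$ and every $t\ge0$ we obtain
$$\ell(x,t)\ge e^{-L}\qquad\text{or}\qquad\E_x\Phi(X_t)\ge\exp(-\vartheta L^{1-\alpha})\Phi(x).$$
Choose $c\le1$ with $u\ge c\Phi$. Using this alternative with $L=L_{m+1}$, Lemma \ref{dp} and \eqref{levels} give $r_m\ge ce^{-L_m}\Phi$ by induction. Apply Lemma \ref{transfer} and let $p\downarrow1$.
\end{proof}

\section{DIFFUSIONS}\label{secdiff}

Let $X$ be the diffusion on $\R^N$ with generator $A=\frac12\sum a_{ij}\partial_i\partial_j+\sum b_i\partial_i$. The coefficients are smooth and bounded with all their derivatives, and $a$ is uniformly positive definite.

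\begin{assumption}\label{diff}
\begin{enumerate}
\item $\gamma$ is locally Lipschitz, $h$ and $V$ are continuous, and all three grow at most polynomially.
\item The component $D$ of $\{V>\gamma\}$ is bounded.
\item No point of $\partial D$ has a neighbourhood in which $AV=h$ in the sense of distributions.
\end{enumerate}
\end{assumption}

Let $\dist$ be the distance of the Riemannian metric $a^{-1}$, and take $d(x):=\dist(x,\partial D)$ and $\alpha=2$. Gradients, balls and volume integrals refer to this metric. Then $A=\frac12\Delta_a+F\cdot\nabla$, with the Laplace--Beltrami operator $\Delta_a$ and a bounded vector field $F$.

\begin{defn}
The Hardy constant of $D$ is
$$H:=\sup\{\lambda\ge0\mid A\chi+\lambda d^{-2}\chi\le0\text{ for some positive }\chi\in C^2(D)\}.$$
\end{defn}

This is the generalized principal eigenvalue of $-d^2A$. If smooth relatively compact domains $U_j$ increase to $D$, the principal Dirichlet eigenvalues $\lambda_j$ of $-d^2A$ on $U_j$ satisfy
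\begin{equation}\label{exhaust}
\lambda_j\downarrow H,
\end{equation}
see \cite[Sections 4.3 and 4.4]{Pinsky}.

We use three classical facts on the Lebesgue transition density $p_t(x,y)$. On bounded time intervals it has two-sided Gaussian bounds \cite{Aronson}. Its derivatives have Gaussian upper bounds \cite[Chapter 9]{Friedman}. Finally, $2t\log p_t(x,y)\to-\dist(x,y)^2$ locally uniformly as $t\to0$ (Varadhan's formula \cite{Varadhan,Molchanov}).

\begin{lemma}\label{est}
Let $0<\eta<1$.
\begin{enumerate}
\item[(i)] For all small $s$, uniformly in $x$ and $0<r\le\operatorname{diam}D$,
$$\Pro_x(\tau_{B(x,r)}\le sr^2)\le e^{-(1-\eta)/(2s)}.$$
\item[(ii)] For $x\in D$ and bounded $t$ we have $\bar\ell(x,t)\le C\sqrt t\,\Pro_x(\tau\le t)$ and $u(x)\le Cd(x)$.
\item[(iii)] For all small $t$, uniformly on compact subsets of $D$,
$$\ell(x,t)\ge e^{-(1+\eta)d(x)^2/(2t)}.$$
\end{enumerate}
\end{lemma}
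\begin{proof}
(i) Mollifying $\dist(x,\cdot)$ at scale $\delta r$ gives a smooth $v$ with $|v-\dist(x,\cdot)|\le C\delta r$, $|\nabla v|\le1+C\delta$ and $|Av|\le C_\delta/r$. On the event in question the martingale part of $v(X)$ reaches $r(1-2C\delta-C_\delta s)$, while its bracket is at most $(1+C\delta)^2sr^2$. The exponential martingale inequality gives the claim if $\delta$ is small.

(ii) Assumption \ref{diff}.1 gives $|k(y,t)|\le C\sqrt t$ for $y\in\overline D$, so the first claim follows from \eqref{lbar}. Let $r=d(x)$ and let $y\in\partial D$ be nearest to $x$. By the Gaussian bounds there is a constant $M$ with $p_{r^2}(x,\cdot)\le Cp_{Mr^2}(y,\cdot)$. Since $u(y)=0$, \eqref{lk} yields
$$\E_xu(X_{r^2})\le C\,\E_yu(X_{Mr^2})\le Ck(y,Mr^2)\le Cr.$$
Hence $u(x)=\E_xu(X_{r^2})+\ell(x,r^2)-k(x,r^2)\le Cr$.

(iii) As $Z$ is a supermartingale, $\rho:=h-AV$ is a non-negative tempered distribution, hence a measure. Since $p_s(x,\cdot)$ is a Schwartz function, the forward equation gives
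$$\ell(x,t)=\int_0^t\!\int p_s(x,y)\,\rho(dy)\,ds.$$
By Assumption \ref{diff}.3 and compactness, $\inf_{y\in\partial D}\rho(B(y,\delta))>0$ for each $\delta>0$. Restrict the integral to $s\ge(1-\delta)t$ and to the $\delta$-ball around a boundary point nearest to $x$. Varadhan's formula gives the claim if $\delta$ is small.
\end{proof}

The functions $\chi$ in the definition of $H$ may vanish too fast at an irregular boundary to dominate $u$. The following lemma corrects this.

\begin{lemma}\label{barrier}
For $0<\lambda<H$ there is a $\lambda$-supersolution $\phi$ with $\phi\ge cd$.
\end{lemma}
\begin{proof}
Take $\lambda'\in(\lambda,H)$ and a corresponding $\chi$, and put $\xi=\nabla\log\chi$. For $v\in C_c^\infty(D)$, integration by parts gives
\begin{align*}
\lambda'\int\frac{v^2}{d^2}\le-\int v^2\frac{A\chi}\chi
&=\int(\nabla v-vF)\cdot v\xi-\frac12\int v^2|\xi|^2\\
&\le\frac12\int|\nabla v-vF|^2=-\int vAv+\frac12\int|F|^2v^2.
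\end{align*}
With $\|v\|^2:=\int(|\nabla v|^2+v^2/d^2)$ it follows that
$$-\int vAv-\lambda\int\frac{v^2}{d^2}\ge\frac{\lambda'-\lambda}{2\lambda'}\int|\nabla v-vF|^2-C\int v^2\ge c_1\|v\|^2-C_1\int v^2.$$
Choose $0\le\zeta\in C_c^\infty(D)$ with $\zeta\ge C_1$ on the compact set $\{d^2\ge c_1/(2C_1)\}$. Then the bilinear form of $-A-\lambda d^{-2}+\zeta$ is bounded and coercive on the $\|\cdot\|$-completion of $C_c^\infty(D)$. The functional $v\mapsto\int v/d$ is bounded, because $D$ has finite volume. The Lax--Milgram theorem therefore gives $\phi_0$ in the completion with
$$(-A-\lambda d^{-2}+\zeta)\phi_0=1/d.$$
Testing with $\phi_0^-$ shows $\phi_0\ge0$, and $\phi_0\in C^2(D)$ by interior regularity. For large $M$ the function $\phi:=\phi_0+M\chi$ satisfies
$$A\phi+\lambda d^{-2}\phi\le-1/d+\zeta\phi_0-M(\lambda'-\lambda)d^{-2}\chi\le-1/d.$$
It\^o's formula and Fatou's lemma give \eqref{super}. Dynkin's formula on $B=B(x,d(x)/2)$ and Lemma \ref{est}(i) give $\phi(x)\ge2\E_x\tau_B/(3d(x))\ge cd(x)$.
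\end{proof}

\begin{thm}\label{main}
Under Assumption \ref{diff}, for every $x\in D$,
$$\lim_{n\to\infty}\frac{\log r_n(x)}{\sqrt n}=-\sqrt H.$$
\end{thm}
\begin{proof}
For the lower bound apply Lemma \ref{lower} with $U=U_j$, $\lambda=\lambda_j$ and the principal eigenfunction $\varphi$. Its first hypothesis holds with equality by It\^o's formula. The second holds for every $\beta>1/2$ by Lemma \ref{est}(iii). Let $\beta\downarrow1/2$ and use \eqref{exhaust}.

If $H=0$, the upper bound follows from $r_n\le u$. Otherwise take $0<\lambda<H$ and $p,\eta\in(0,1)$. Let $\Phi=\phi^p$ with $\phi$ from Lemma \ref{barrier}. As $d$ is bounded, $\Phi\ge cd$, and so $u\le C\Phi$. Wait for the time
$$t=s\,d(x)^2,\qquad s=\frac{1-\eta}{2L}.$$
For large $L$, Lemma \ref{est}(i) and (ii) give $\bar\ell(x,t)\le C\sqrt s\,d(x)e^{-L}\le e^{-L}\Phi(x)$ on $D$. By Lemma \ref{est}(i), Lemma \ref{holder} applies with $D'=D$. Hence Lemma \ref{upper} applies with $\vartheta=p^2\lambda(1-\eta)/2$. Let $p\uparrow1$, $\eta\downarrow0$ and $\lambda\uparrow H$.
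\end{proof}

\subsection{Discussion of Assumption \ref{diff}}

The third condition excludes boundary points near which it costs nothing to go on. It holds, for example, if $\gamma$ is $C^2$ with $A\gamma<h$ near $\partial D$ and $\partial D$ lies in the closure of the interior of $\{V=\gamma\}$. It is also generic in the level of the linear costs.

\begin{lemma}
Among the constants $\epsilon$ for which the problem with cost rate $h+\epsilon$ satisfies Assumption \ref{diff}.1, at most countably many violate Assumption \ref{diff}.3.
\end{lemma}
\begin{proof}
Let $V^\epsilon$ be the value. For each exceptional $\epsilon$ there is a ball with rational centre and radius that meets $\{V^\epsilon=\gamma\}$ and in which $AV^\epsilon=h+\epsilon$. Suppose $\epsilon<\epsilon'$ share such a ball. Since $\gamma\le V^{\epsilon'}\le V^\epsilon$, the function $V^\epsilon-V^{\epsilon'}$ has an interior minimum in the ball. But it is smooth there with $A(V^\epsilon-V^{\epsilon'})=\epsilon-\epsilon'<0$, a contradiction.
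\end{proof}

\subsection{Special Case: Brownian Motion}

For standard Brownian motion $d$ is the Euclidean distance. The variational formula for $\lambda_j$ and \eqref{exhaust} give the following.

\begin{corollary}
Let $X$ be a standard Brownian motion in $\R^N$ and let Assumption \ref{diff} hold. Then for $x\in D$,
$$\lim_{n\to\infty}\frac{2\log^2r_n(x)}n=\inf_{0\ne v\in C_c^\infty(D)}\frac{\int|\nabla v|^2}{\int v^2/d^2}.$$
In particular, $r_n(x)=O(e^{-c\sqrt n})$ for some $c>0$ if and only if Hardy's inequality holds on $D$.
\end{corollary}

Known results on this infimum now describe the stopping problem. We have $H=1/8$ for convex $D$ \cite{MMP,MS}, $H\ge1/32$ for simply connected planar $D$, and $H>0$ for Lipschitz domains \cite{Ancona}.

Every smooth bounded domain $D$ is a continuation region. Indeed, for $h=1$ and $\gamma(x)=-2\E_x\tau_D$ the value is $V(x)=-\E_x\tau_D$, and Assumption \ref{diff} holds. Since Hardy's inequality fails on the punctured disc, the planar annuli $\{\epsilon<|x|<1\}$ have $H\to0$ as $\epsilon\to0$. So the exponent is not universal, even among smooth free boundaries.

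\section{L\'EVY PROCESSES}\label{seclevy}

\subsection{Notation and Prerequisites}

Let $X$ be a real L\'evy process with generator $A$, L\'evy measure $\Pi$ and mean $\mu=\E_0X_1\in(0,\infty)$, which is neither compound Poisson nor deterministic. Write $\overline X_t=\sup_{s\le t}X_s$ and $\tau_z=\inf\{t\mid X_t>z\}$.

\begin{assumption}\label{levy}
\begin{enumerate}
\item $\gamma\in C^2(\R)$, $h$ is continuous, and $\gamma'$, $\gamma''$, $h$ are bounded.
\item There is a continuous function $f$ such that for all $x\le z$,
$$\E_x\Big(\gamma(X_{\tau_z})-\int_0^{\tau_z}h(X_t)\,dt\Big)=\gamma(x)+\E_x\int_0^{\tau_z}f(\overline X_t)\,dt.$$
\item $f$ has a root $\bar x$, is positive on $(-\infty,\bar x)$ and is strictly decreasing on $[\bar x,\infty)$.
\end{enumerate}
\end{assumption}

The second condition is the maximum representation of \cite[Section 3]{CS}, where $f$ is obtained from the ladder height process. For constant $h$, the function $f+h$ is $\mu$ times an average of translates of $\gamma'$. So the third condition then holds for strictly concave $\gamma$ with $\mu\gamma'(\infty)<h<\mu\gamma'(-\infty)$.

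\emph{Assumption \ref{levy} is in force for the rest of the article.} The function $g:=h-A\gamma$ is bounded and continuous, and $k(x,t)=\E_x\int_0^tg(X_s)ds$. The threshold structure in the next lemma is due to \cite{CS}. We repeat the argument because we need the bound on $\ell$.

\begin{lemma}\label{maxrep}
We have $u(x)=\E_x\int_0^\infty f^+(\overline X_t)dt$. Hence $u$ is continuous, $D=(-\infty,\bar x)$ and $u(x)\le\|g\|_\infty\E_x\tau$. Moreover
$$\ell(x,t)\ge\E_x\int_0^tf^-(\overline X_s)\,ds.$$
\end{lemma}
\begin{proof}
Let $\tilde V(x)=\gamma(x)+\E_x\int_0^\infty f^+(\overline X_t)dt=\gamma(x)-\E_x\int_0^{\tau_{\bar x}}g(X_t)dt$. This is the value of $\tau_{\bar x}$, so $\tilde V\le V$, and it grows at most linearly. For $z>\bar x$,
$$\tilde V(x)=\E_x\Big(\gamma(X_{\tau_z})-\int_0^{\tau_z}h(X_s)\,ds\Big)+\E_x\int_0^{\tau_z}f^-(\overline X_s)\,ds.$$
Apply the Markov property at $\sigma=t\wedge\tau_z$. Restarting the maximum at $\sigma$ can only decrease $f^-(\overline X)$, so
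$$\tilde V(x)-\E_x\Big(\tilde V(X_\sigma)-\int_0^\sigma h(X_s)\,ds\Big)\ge\E_x\int_0^\sigma f^-(\overline X_s)\,ds.$$
Let $z\to\infty$. Then $\tilde V(X_t)-\int_0^th(X_s)ds$ is a supermartingale, and $\tilde V\ge\gamma$ gives $\tilde V=V$. The remaining claims follow.
\end{proof}

We take $d(x)=\bar x-x$ and write $y=\bar x-x$, $Y=\bar x-X$ and $\Pro^y=\Pro_x$. Functions on $D$ are also read as functions of $y$.

\subsection{No Upward Jumps}

Assume $\Pi(0,\infty)=0$ and, for some $\kappa>0$ and $\alpha\in[1,2]$,
\begin{equation}\label{power}
\psi(\theta):=\log\E_0e^{\theta X_1}\sim\kappa\theta^\alpha\qquad(\theta\to\infty).
\end{equation}
This covers all such processes of bounded variation ($\alpha=1$), all with a Gaussian part ($\alpha=2$), and the stable and tempered stable ones of index $\alpha\in(1,2)$. Note that $\E^y\tau=y/\mu$, so $u\le Cy$.

First let $\alpha>1$. With $\sigma_z$ the hitting time of $z$ by $Y$, the Hardy constant is now
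\begin{equation}\label{nonlocal}
H:=\sup\Big\{\lambda\ \Big|\ \E^y\exp\Big(\lambda\int_0^{\sigma_z}Y_t^{-\alpha}dt\Big)<\infty\text{ for all }0<z<y\Big\}.
\end{equation}

\begin{lemma}\label{spectral}
Let $\alpha>1$. Then $0<H<\infty$, and:
\begin{enumerate}
\item[(i)] For $0<\lambda<H$ there is a $\lambda$-supersolution with $c(y\wedge1)\le\phi(y)\le C(1+y)$.
\item[(ii)] For $\lambda>H$ there are $U$ and $\varphi$ satisfying the first hypothesis of Lemma \ref{lower}.
\end{enumerate}
\end{lemma}
\begin{proof}
For $0<p<1$ we have $y^p=\frac p{\Gamma(1-p)}\int_0^\infty(1-e^{-\theta y})\theta^{-1-p}d\theta$, and therefore
\begin{equation}\label{yp}
Ay^p=-\frac p{\Gamma(1-p)}\int_0^\infty\psi(\theta)e^{-\theta y}\theta^{-1-p}\,d\theta.
\end{equation}
Since $\psi(\theta)\ge c\theta^\alpha$ for all $\theta>0$, this is at most $-cy^{p-\alpha}$. So $Y^pe^{cK}$ is a supermartingale up to $\sigma_z$, and $H>0$.

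Let $m(y,z)$ be the expectation in \eqref{nonlocal}. Let $W$ be the scale function of $X$. It vanishes on $(-\infty,0]$, is continuous on $\R$, and has a positive continuous derivative on $(0,\infty)$, see \cite[Chapter 8]{Kyp}.

(i) As $Y$ has no downward jumps, $m(y,z)=m(y,v)m(v,z)$ for $z<v<y$. So $m(y,z)=\phi(y)/\phi(z)$ for a non-decreasing $\phi>0$. The strong Markov property gives $\phi(y)\ge\E^y(e^{\lambda K_\sigma}\phi(Y_\sigma);\sigma<\sigma_z)$ for all stopping times $\sigma$. Letting $z\downarrow0$ gives \eqref{super}, also for stopping times. Stopping when $Y$ exceeds $1$ yields
$$\phi(y)\ge\phi(1)\big(1-W(1-y)/W(1)\big)\ge cy,\qquad y\le1.$$
If $z^{\alpha-1}\ge\lambda/\mu$, then $Ye^{\lambda K}$ is a supermartingale up to $\sigma_z$, and so $m(y,z)\le y/z$.

(ii) Let $U=(a,R)$ with $a>0$. By \cite[Theorem 8.7]{Kyp} the operator $G_U\varphi(y)=\E^y\int_0^{\tau_U}\varphi(Y_t)dK_t$ on $C[a,R]$ has the kernel
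$$\Big(\frac{W(R-y)W(v-a)}{W(R-a)}-W(v-y)\Big)v^{-\alpha}.$$
This kernel is continuous, non-negative, and positive for $v=y\in U$. So $G_U$ is compact with a positive spectral radius $1/\lambda_U$. The Krein--Rutman theorem gives a non-zero $\varphi\ge0$ with $\varphi=\lambda_UG_U\varphi$. Then $e^{\lambda_UK_t}\varphi(Y_t)1_{\{t<\tau_U\}}$ is a martingale, and it remains to show $H=\inf_U\lambda_U$.

If $\lambda_U<\lambda<H$, comparison with $\phi$ from (i) gives $\varphi(y)\le Ce^{-ct}\phi(y)$ for all $t$, which is impossible. Conversely let $0<\lambda<\inf_U\lambda_U$, and fix $a<z<y<R$. By Kac's formula $\E^ze^{\lambda K_{\tau_U}}=\sum_i\lambda^iG_U^i1(z)<\infty$. So $M:=\E^z(e^{\lambda K_{\tau_U}};Y_{\tau_U}=a)$ lies in $(0,\infty)$. Keeping only the paths that visit $y$ and return to $z$ gives
$$M\ge\Pro^z(\sigma_y<\tau_U)\,\E^y(e^{\lambda K_{\sigma_z}};\sigma_z<\tau_U)\,M.$$
Letting $R\to\infty$ we find $m(y,z)\le1/\Pro^z(\sigma_y<\sigma_a)<\infty$. Hence $\lambda\le H$.
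\end{proof}

\begin{thm}\label{stretched}
Let Assumption \ref{levy} hold, let $X$ have no upward jumps, and assume \eqref{power} with $1<\alpha\le2$. Then for every $x<\bar x$,
$$\lim_{n\to\infty}\frac{\log r_n(x)}{n^{1/\alpha}}=-\Big(\Big(1-\frac1\alpha\Big)^{\alpha-1}\frac H\kappa\Big)^{1/\alpha}.$$
\end{thm}
\begin{proof}
Put $\beta_0=(\alpha-1)^{\alpha-1}/(\kappa\alpha^\alpha)$. The claimed limit is $-(\alpha\beta_0H)^{1/\alpha}$.

\emph{Lower bound.} With $\epsilon=t^{1/(\alpha-1)}$ we have $\epsilon\log\E_0e^{\theta X_t/\epsilon}\to\kappa\theta^\alpha$ as $t\to0$, for all $\theta>0$. The one-sided G\"artner--Ellis theorem \cite{PlS} gives
$$\epsilon\log\Pro_0(X_t>z)\to-\sup_{\theta>0}(\theta z-\kappa\theta^\alpha)=-(\beta_0z^\alpha)^{1/(\alpha-1)}.$$
By monotonicity this is locally uniform in $z>0$. Lemma \ref{maxrep} gives, for $0<\delta<1$,
$$\ell(x,t)\ge\delta t\,f^-(\bar x+\delta)\,\Pro_0(X_{(1-\delta)t}>y+\delta).$$
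Taking $\delta$ small, we obtain the second hypothesis of Lemma \ref{lower} for every $\beta>\beta_0$. Lemma \ref{spectral}(ii) supplies the first.

\emph{Upper bound.} Take $0<\lambda<H$, $0<\beta<\beta_0$, $0<p<1$ and $\phi$ from Lemma \ref{spectral}(i). Let $\Phi=M\phi^p+y$, so that $u\le C\Phi$. First choose $R_1$ with $\mu R_1^{\alpha-1}\ge4\lambda$. Then choose $M$ with $M\phi^p\ge p\Phi$ on $(0,R_1]$, and finally $R_2\ge R_1$ with $\Phi\le2y$ on $[R_2,\infty)$. Wait for the time
$$t=s\,y\,(y\wedge R_2)^{\alpha-1},\qquad s=\beta L^{1-\alpha}.$$
Use $\Pro^y(\tau\le t)\le e^{-\theta y+t\psi(\theta)}$ with $\theta=\frac\alpha{\alpha-1}L/(y\wedge R_2)$. By \eqref{power} this gives $\Pro^y(\tau\le t)\le e^{-L}$ for large $L$ and all $y>0$. Hence, for large $L$,
$$\bar\ell(x,t)\le\|g\|_\infty te^{-L}\le e^{-L}\Phi(y),\qquad\E^y(Y_t;t<\tau)=y-\mu\E^y(t\wedge\tau)\le y-\frac{\mu t}2.$$
So the summand $y$ of $\Phi$ decreases in mean, and by at least $2\lambda sy$ if $y\ge R_1$. The summand $M\phi^p$ never increases in mean, by Jensen's inequality.

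For $y\le R_2$, Doob's inequality for the martingale $\exp(1-Y_r/y-r\psi(1/y))$ gives
$$\Pro^y\Big(\sup_{r\le t}Y_r>(1+\eta)y\Big)\le\frac{e^{t\psi(2/y)}-1}{(1-e^{-\eta})^2}\le C_\eta s.$$
So Lemma \ref{holder} applies on $(0,R_2]$. On the ranges $(0,R_1]$, $[R_1,R_2]$ and $[R_2,\infty)$ the mean decrease of $\Phi$ is therefore at least $p^3\lambda s\Phi$, $p^2\lambda s\Phi$ and $\lambda s\Phi$, respectively. Apply Lemma \ref{upper} with $\vartheta=p^3\lambda\beta$, and let $p\uparrow1$, $\beta\uparrow\beta_0$, $\lambda\uparrow H$.
\end{proof}

\begin{corollary}
If $\psi(\theta)=\mu\theta+\kappa\theta^\alpha$ with $1<\alpha\le2$, then Theorem \ref{stretched} holds with
$$\frac H\kappa=\max_{0<p<1}\frac{p\,\Gamma(\alpha-p)}{\Gamma(1-p)}.$$
\end{corollary}
\begin{proof}
The inequality ``$\ge$'' follows from \eqref{yp}. For $0<\lambda<H$, \eqref{super} at $\sigma_{2\epsilon}$ gives $m(2\epsilon,\epsilon)\le1/\Pro^\epsilon(\sigma_{2\epsilon}<\tau)$. After scaling space by $\epsilon$ and time by $\epsilon^\alpha$, the drift tends to zero with $\epsilon$, and the bound stays finite. By Fatou's lemma $m(2,1)<\infty$ for the process without drift. For that process scaling and multiplicativity give $m(y,z)=(y/z)^p$ with some $p>0$, so $Y^pe^{\lambda K}$ is a martingale up to $\sigma_z$. As $Y$ is then a martingale too, Jensen's inequality forces $p<1$. Now \eqref{yp} gives $\lambda=\kappa p\Gamma(\alpha-p)/\Gamma(1-p)$.
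\end{proof}

For $\alpha=1$ the waiting times need not shrink with $n$, and the rate is geometric.

\begin{thm}\label{geometric}
Let Assumption \ref{levy} hold, and let $X$ have no upward jumps and bounded variation, with drift $\kappa$. Then $r_n(x)^{1/n}\to1-\mu/\kappa$ for every $x<\bar x$.
\end{thm}
\begin{proof}
Put $\omega=1-\mu/\kappa$. Write $Y_t=y-\kappa t+J_t$, where $J$ is a driftless subordinator with L\'evy measure $\pi$ and mean $\kappa\omega$. For $t=y/\kappa$ we have $\ell=0$, $Y_t\ge0$ and $\E^yY_t=\omega y$. Hence $r_n\le C\omega^ny$.

For the converse take a small $a>0$ and $\Phi(y)=(y-a)^+e^{-ay}$. By Lemma \ref{maxrep}, $u$ increases in $y$, so $u\ge c\Phi$. We show that there are $c_a>0$ and $\omega_a\le1$, with $\omega_a\to\omega$ as $a\to0$, such that for all $y>a$ and $t\ge0$,
$$\ell(x,t)\ge c_a\qquad\text{or}\qquad\E^y\Phi(Y_t)\ge\omega_a\Phi(y).$$
Then $r_n\ge c\,\omega_a^n\Phi$ by Lemma \ref{dp}, and Lemma \ref{transfer} completes the proof.

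If $\kappa t\le y-a$, then $Y_t\ge a$ and
$$\E^y\Phi(Y_t)=(y-a-t\psi'(a))e^{-ay+t\psi(a)}\ge(1-\psi'(a)/\kappa)\Phi(y).$$

If $|\kappa t-y|\le a$, then $\Phi(Y_t)\ge e^{-a^2-aJ_t}\sum_{s\le t}(\Delta J_s-2a)^+$. The Mecke formula and $\E e^{-aJ_t}\ge e^{-a\kappa t}$ give
$$\E^y\Phi(Y_t)\ge\Phi(y)\,\frac{e^{-2a^2}}\kappa\int(z-2a)^+e^{-az}\pi(dz).$$

Let finally $\kappa t>y+a$, and fix a large $R$. For $y\le R$, Lemma \ref{maxrep} gives $\ell\ge c\,\Pro(J_{(R+a)/\kappa}<a/2)>0$. For $y>R$ the time $t$ is large. The law of large numbers and the decay of the concentration function of $J_t$ show that one of the events
$$\{Y_t<-1\},\qquad\{a+1<Y_t\le y-\mu t/2\}$$
has probability at least $1/4$. On the first, $Y<-1/2$ throughout $[t-1/(2\kappa),t]$, so $\ell\ge c$. The second gives $\E^y\Phi(Y_t)\ge\frac14e^{a\mu y/(2\kappa)}e^{-ay}\ge\Phi(y)$.
\end{proof}

\subsection{Upward Jumps}

Now let $\Pi(0,\infty)>0$ and $\E_0X_1^2<\infty$. The process can then enter the stopping region without warning. Define $\rho=0$ on $(-\infty,\bar x]$ and
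$$\rho(z):=g(z)-\int u(z+v)\,\Pi(dv)\quad(z>\bar x),\qquad q(x):=\int\rho(x+v)\,\Pi(dv)\quad(x<\bar x).$$
Thus $\rho=h-AV$ on $(\bar x,\infty)$. As $s\to0$, the measures $s^{-1}\Pro_0(X_s\in\cdot)$ converge to $\Pi$ away from $0$ and have bounded second moments. So \eqref{lk} gives
\begin{equation}\label{smalltime}
\ell(z,s)/s\to\rho(z)\quad\text{locally uniformly on }(\bar x,\infty).
\end{equation}
On this interval $\rho$ is continuous, and $0<f^-\le\rho\le\|g\|_\infty$ by Lemma \ref{maxrep}. For predictable $\xi\ge0$ and $x<\bar x$ the compensation formula reads
\begin{equation}\label{comp}
\E_x\big(\rho(X_\tau)\xi_\tau\big)=\E_x\int_0^\tau q(X_t)\xi_t\,dt.
\end{equation}
We also use that the potential measure of $X$ has no atoms \cite[Proposition I.15]{Bertoin}. Further, $\E^y\tau^2$ is finite \cite[Section 3.3]{Gut}, and hence at most $C(1+y)^2$ by subadditivity.

\begin{lemma}\label{exist}
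There is a Borel function $w:D\to(0,\infty)$ with
\begin{equation}\label{eqw}
w(x)=\E_x\int_0^\tau\sqrt{2q(X_t)w(X_t)}\,dt.
\end{equation}
For every such $w$ and every $x\in D$ there are a progressive process $\nu\ge0$ and an adapted process $\Lambda\ge0$, c\`adl\`ag on $[0,\tau)$, with the following properties: $\int_0^\infty\nu_tdt\le1$, $\E_x\Lambda_T\le w(x)$ for all stopping times $T$, and, with $0/0=0$,
\begin{equation}\label{dual}
\E_x\int_0^\tau\frac{q(X_t)}{2\nu_t}\,dt=w(x)=\frac12\E_x\int_0^\tau\sqrt{2q(X_t)\Lambda_t}\,dt.
\end{equation}
\end{lemma}
\begin{proof}
Write $G\varphi(x)=\E_x\int_0^\tau\varphi(X_t)dt$. By \eqref{comp}, $Gq$ is bounded, and Dynkin's formula for $y^2$ gives $G(1+y)\le C(1+y)^2$. Since $q$ is bounded for $y\ge1$, we have $\sqrt q\,(1+y)\le C(q+1+y)$. So $\bar w=M\,G(q+1+y)$ satisfies $G\sqrt{2q\bar w}\le\bar w$ for large $M$.

Let $w_0=\frac12(G\sqrt q)^2$. Then $2w_0\le Gq\cdot G1$, so $w_0\le\bar w$ for large $M$. By Jensen's inequality and Kac's formula,
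$$w_0\le\frac12\E_\cdot\Big(\int_0^\tau\sqrt{q(X_t)}\,dt\Big)^2=G(\sqrt q\,G\sqrt q)=G\sqrt{2qw_0}.$$
So iterating $w\mapsto G\sqrt{2qw}$ from $w_0$ gives a solution between $w_0$ and $\bar w$.

To see $w_0>0$, take $z>0$ in the support of $\Pi$. If $y/z$ is not an integer, a quick succession of jumps of size close to $z$ shows $\Pro_x(X_\tau>\bar x)>0$, and hence $G\sqrt q(x)>0$. The process spends no time in the countable set of remaining points, so the Markov property gives positivity there as well.

Now let $w$ be any positive finite solution, and let $w_t$ be the c\`adl\`ag version of $w(X_t)1_{\{t<\tau\}}$. As a non-negative supermartingale it is bounded away from zero on compact subsets of $[0,\tau)$. For $t<\tau$ put
$$a_t=\sqrt{\frac{q(X_t)}{2w_t}},\qquad B_t=e^{-\int_0^ta_sds},\qquad\nu_t=a_tB_t,\qquad\Lambda_t=\frac{w_t}{B_t^2},$$
and let $\nu=\Lambda=0$ from $\tau$ on. Clearly $\int\nu\le1$. By \eqref{eqw}, $w_t+\int_0^{t\wedge\tau}2a_sw_sds$ is a uniformly integrable martingale.

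The times $S_i=\inf\{t\mid B_t\le1/i\}\wedge i\wedge\tau$ increase to $\tau$. By integration by parts, $\Lambda_t$ and $w_t/B_t+\int_0^ta_sw_s/B_s\,ds$ are martingales up to $S_i$. Fatou's lemma gives $\E_x\Lambda_T\le w(x)$. Moreover
$$\E_x(w_{S_i}/B_{S_i})\le(\E_xw_{S_i}\cdot\E_x\Lambda_{S_i})^{1/2}\to0.$$
So $w(x)=\E_x\int_0^\tau a_tw_t/B_t\,dt$. The integrand equals both $q/(2\nu)$ and $\frac12\sqrt{2q\Lambda}$.
\end{proof}

In the next proof $n\nu$ is the rate of observation, and $\Lambda$ is a Lagrange multiplier for the budget.

\begin{thm}\label{jumps}
Let Assumption \ref{levy} hold, and let $X$ have upward jumps and finite variance. Then \eqref{eqw} has exactly one positive finite Borel solution $w$, and for every $x<\bar x$,
$$\lim_{n\to\infty}n\,r_n(x)=w(x).$$
\end{thm}
\begin{proof}
We prove the limit for an arbitrary such solution, which also gives uniqueness. Let $\nx t$ be the first observation date not before $t$. This is a predictable process.

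\emph{Lower bound.} Let $\tilde\rho\ge0$ be continuous with compact support in $(\bar x,\infty)$, and let $\tilde\rho<\rho$ on this support. Define $\tilde q$ from $\tilde\rho$ as $q$ is defined from $\rho$; it is continuous on $D$. By \eqref{smalltime} there is $s_0>0$ with $\ell(z,s)\ge\tilde\rho(z)(s\wedge s_0)$ for all $z$ and $s$. Since $Z$ is a supermartingale, the loss of an $n$-rule is at least
$$\E_x\big(\ell(X_\tau,\nx\tau-\tau);\tau\le T_n\big)+\E_xu(X_{T_n}).$$
For each $n$ take a rule with loss at most $r_n(x)+n^{-2}$, and put
$$\Sigma_n=n\int_0^{\tau\wedge T_n}\tilde q(X_t)\big((\nx t-t)\wedge s_0\big)dt+n\,u(X_{T_n})+\frac1n\sum_{j=1}^n\Lambda_{T_j}.$$
By \eqref{comp} for $\tilde\rho$ and Lemma \ref{exist}, $\E_x\Sigma_n\le nr_n(x)+1/n+w(x)$.

Fix a path and a subsequence along which $\Sigma_n$ stays bounded. Then $\liminf T_n\ge\tau$ by \eqref{pos}. Let $I\subset[0,\tau)$ be a compact interval, and let $q_I,\Lambda_I$ be the infima of $\tilde q(X)$ and $\Lambda$ over $I$. The observation dates cut $I$ into pieces, and all but one of them end at a date in the interior of $I$. For large $n$, every length $\delta$ satisfies
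$$nq_I\int_0^\delta(s\wedge s_0)\,ds+\frac{\Lambda_I}n\ge\delta\sqrt{2q_I\Lambda_I}.$$
For $\delta\le s_0$ this is the inequality of arithmetic and geometric means, and otherwise the integral is at least $s_0\delta/2$. So $I$ contributes at least $|I|\sqrt{2q_I\Lambda_I}-\Lambda_I/n$ to $\Sigma_n$. Refining partitions gives
$$\liminf\Sigma_n\ge\int_0^\tau\sqrt{2\tilde q(X_t)\Lambda_t}\,dt\quad\text{a.s.}$$
Use Fatou's lemma, let $\tilde\rho\uparrow\rho$ and apply \eqref{dual}. This yields $\liminf nr_n(x)+w(x)\ge2w(x)$.

\emph{A rough upper bound.} The grid $t_j=j/(m+1-j)$, $0\le j\le m$, ends at $m$ and satisfies
\begin{equation}\label{grid}
t_{j+1}-t_j\le\min\{1+t_j,\ 2(1+t_j)^2/m\}.
\end{equation}
Stopping at the first grid point $T\ge\tau\wedge m$ loses at most
\begin{equation}\label{rough}
\|g\|_\infty\E^y|T-\tau|\le C(1+y)^21_{\{y>0\}}/m.
\end{equation}

\emph{Upper bound.} Fix $\eta,\delta>0$ and $z\in(x,\bar x)$, and put $\hat\nu=\nu+\frac\eta\delta1_{(\tau_z,\tau_z+\delta]}$. Starting at time $0$, lay out $\lfloor n^{2/3}\rfloor$ consecutive cells of length $n^{-1/3}$. Cut each cell into $\lfloor nv\rfloor+1$ equal parts, where $v$ is the integral of $\hat\nu$ over the preceding cell ($v=0$ for the first). Observe at the endpoints of all parts and on the grid \eqref{grid} with $m=\lfloor\eta n\rfloor+1$. Each of these dates is known at the previous one.

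If $\tau>m$, stop at $m$. Otherwise let $\Delta=\nx\tau-\tau$. If $X_\tau=\bar x$, stop at $\nx\tau$. If $X_\tau>\bar x$, start the rule from \eqref{rough} at $\nx\tau$. For large $n$ this uses at most $(1+4\eta)n$ observations. By \eqref{grid},
$$\Delta\le1+\tau,\qquad n\Delta\le2(1+\tau)^2/\eta,$$
which justifies the limits under the expectation below. The loss has four parts.

First, the event $\{\tau>m\}$ contributes at most $\|g\|_\infty\E_x(\tau-m)^+=o(1/n)$.

Second, the restarted rule contributes $o(1/n)$ by \eqref{rough}. Indeed, on $\{X_\tau>\bar x\}$ we have $Y_{\nx\tau}<0$ for large $n$, and the second moment of $Y_{\nx\tau}^+$ on $\{\tau\le m\}$ is at most $C\E_x(\Delta+\Delta^2;\tau\le m)\to0$.

Third, on $\{X_\tau=\bar x\}$ the conditional loss is $k(\bar x,\Delta)\le\|g\|_\infty\Delta$. As the potential measure has no atoms, $X$ almost surely does not jump exactly onto $\bar x$. So $\tau_z<\tau$ on this event. If also $\tau<\tau_z+\delta$, then $n\Delta\le\delta/\eta$ for large $n$. Hence $n$ times this part has upper limit at most
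$$\frac{\|g\|_\infty}\eta\Big(\delta+2\E_x\big((1+\tau)^2;\tau\ge\tau_z+\delta\big)\Big).$$
Since $\tau_z\uparrow\tau$ as $z\uparrow\bar x$, we can choose $\delta$ and then $z$ to make this less than $\eta$.

The last part is $\E_x(\ell(X_\tau,\Delta);X_\tau>\bar x,\tau\le m)$. By \eqref{smalltime} and \eqref{comp}, $n$ times it equals
$$\E_x\int_0^{\tau\wedge m}q(X_t)\,n(\nx t-t)\,dt+o(1).$$
For almost every path, $q(X_t)1_{\{t<\tau\}}$ is integrable and so is the $L^1$-limit of its cell averages. The factor $n(\nx t-t)$ is at most $2(1+t)^2/\eta$, so it may be replaced by its own cell averages with an error $o(1)$. On a cell this average is at most $n^{-1/3}/(2v)$, which tends to $1/(2\hat\nu_t)\le1/(2\nu_t)$ at Lebesgue points $t$. By the reverse Fatou lemma and \eqref{dual}, the upper limit is at most $w(x)$.

As $r_n$ is non-increasing in $n$, we obtain $\limsup nr_n(x)\le(1+4\eta)(w(x)+\eta)$. Let $\eta\downarrow0$.
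\end{proof}

\end{document}
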